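# From Moments to Laws: Optimal Alignment of Graphon and Graph Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph generative model DiPhon runs one Jacobi diffusion per edge, tuned to imitate the cell averages of a Jacobi diffusion on graphons. Its main theorem matches the two means and leaves a gap between the variances. The distance between the two laws was left open. We remove the gap and determine the order of this distance. First, we give a closed-form noise schedule that reproduces the mean and the whole covariance function. We then show that, at resolution $N$ and noise strength $\sigma$, the joint law of any $D$ cells at any $K$ times is reproduced within Hellinger distance $O(\sigma N\sqrt{KD})$, and hence within the same total variation distance. The bound is uniform in the times, in the initial graphon and in the regularization of the graphon noise. When the stationary edge density differs from $1/2$, no mean-preserving Jacobi schedule has a better rate. For the original DiPhon schedule we identify an additional closed-form error that persists as the noise vanishes.

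## 1 Introduction

Diffusion models are widely used to generate graphs [2, 3], and one would like to train them at one graph size and sample at another. Graphons describe dense graphs of all sizes at once [4]. Rozada, Qin, Madeira, Frossard and Ribeiro [1] therefore placed the forward process on graphons, using the bounded Jacobi dynamics of [5].

Their analysis compares two routes. The first diffuses the graphon and then averages it over the cells of an $N\times N$ grid. The second, DiPhon, averages first and then runs an independent diffusion in each cell. Theorem 1 of [1] shows that the means agree, and that the variances differ by a term proportional to the in-cell variance of the initial graphon.

That result concerns two moments of one cell at one time. A denoiser sees the whole matrix, and a sampler sees it at many times. The authors of [1] name the lack of a bound between the distributions as a limitation of their analysis. We supply this bound and show that it is optimal. Our contributions are the following.

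- **C1** We give the unique Jacobi schedule that matches the mean and all covariances exactly, and we determine when it exists (Theorem 1).
- **C2** We bound the distance between the joint laws of the two routes, over any number of cells and times, with an absolute constant and no regularity of the graphon (Theorem 2).
- **C3** We compute this distance for the original DiPhon schedule, up to an error of the same order (Theorem 3).
- **C4** We prove a matching lower bound for all mean-preserving schedules (Theorem 4).

Section 3 states these results, Section 4 applies them to observed graphs, and Section 5 discusses their scope. The proofs of the theorems are in the appendices.

## 2 Related work

**Diffusions on graphons.** Graphons underlie size-transfer results for graph neural networks [6]. Graphon-valued diffusions with different dynamics were built from population models in [7]. The closest work is [1], from which we take the model and the idea of tuning a cellwise diffusion by its moments. We know of no later improvement of its alignment theorem. Our schedule is a second-moment analogue of Gyöngy's mimicking construction [8] that stays within the Jacobi family.

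**Gaussian approximation in strong distances.** Gaussian approximations are known for small-noise diffusions in relative entropy [9] and for Wright–Fisher densities at small times [10]. Austern and Mackey [12] obtain Hellinger bounds by Stein's method. Eldan, Mikulincer and Zhai [11, Lemma 2] bound the entropy of a stochastic integral relative to a Gaussian. Their integral diverges when the volatility is still random at the terminal time, as it is here. We instead apply Itô's formula with the expected remaining variance, a device due to Alòs [13] in option pricing. We turn it into a multivariate Hellinger bound and combine it with a known chain rule [14, 15].

## 3 From moment alignment to alignment in law

### 3.1 Preliminaries

**Graphons and cells.** Fix a graphon $W_0$, that is, a symmetric measurable function $[0,1]^2\to[0,1]$. Fix also $\kappa,\sigma>0$ and $\mu\in(0,1)$, and write $g(x)=x(1-x)$ and $\mu_*=\min(\mu,1-\mu)$.

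Split $[0,1]$ into equal intervals $I_1,\dots,I_N$. Since the graphs are simple and undirected, we use the cells $I_i\times I_j$ with $i<j$. Let $\mathrm{av}_{ij}$ denote the average over a cell, and set
$$m_0^{ij}=\mathrm{av}_{ij}W_0,\qquad \beta_0^{ij}=\mathrm{av}_{ij}(W_0-m_0^{ij})^2 .$$
We drop the cell index when possible.

**Jacobi diffusions.** A *schedule* is a triple of continuous deterministic functions $k_t\ge0$, $\mu_t\in[0,1]$ and $\varsigma_t\ge0$. For each starting point in $[0,1]$, the equation
$$dZ_t=k_t(\mu_t-Z_t)\,dt+\varsigma_t\sqrt{g(Z_t)}\,dB_t \tag{1}$$
has a unique strong solution in $[0,1]$ [16]. A *cellwise process* runs (1) independently in each cell, starting from $m_0^{ij}$, with a schedule that may depend on the cell.

**Distances.** The Hellinger distance $H$ and the affinity are defined by
$$H(P,P')^2=\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2=2-2\,\mathrm{Aff}(P,P').$$
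We use the following standard facts. One has $H^2/2\le d_{TV}\le H$, and Markov kernels do not increase $H$. The square $H^2$ is convex, weakly lower semicontinuous and subadditive over products. The affinity is multiplicative over products.

A *window* consists of $D$ cells and $K$ times $t_1<\dots<t_K$, with $t_0:=0<t_1$. For two matrix-valued processes, $H_{K,D}(Z,Z')$ is the Hellinger distance between the joint laws of their $KD$ values in the window.

### 3.2 Realizing the graphon forward process

In [1] the graphon follows the Jacobi equation driven by space–time white noise. As noted there, this equation is not well posed pointwise. The moment computation in [1] rests on two rules: each point follows the scalar Jacobi equation, and the integrated noise obeys the white-noise isometry. We adopt these rules as a definition, so that our results cover every regularization that respects them.

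**Definition 1.** A *realization with gain* $\rho>0$ consists of the following objects on a filtered probability space with the usual conditions.

1. A jointly measurable adapted field $X_t(x,y)$. At each point it solves (1) from $W_0(x,y)$ with schedule $(\kappa,\mu,\sigma)$, driven by a Brownian motion of the filtration. The dependence between points is arbitrary.
2. Processes $\bar W^{ij}$ with $\bar W_0^{ij}=m_0^{ij}$ and
$$d\bar W^{ij}_t=\kappa(\mu-\bar W^{ij}_t)\,dt+dL^{ij}_t,\qquad d[L^{ij}]_t=\rho\sigma^2Q^{ij}_t\,dt,\qquad Q^{ij}_t:=\mathrm{av}_{ij}\,g(X_t). \tag{2}$$
Here the $L^{ij}$ are continuous martingales, with zero covariation between distinct cells.

**The setting of [1] is $\rho=N^2$.** Let $\eta\in(0,1]$ be any constant such that, in every cell, the brackets of $U=\mathrm{av}\,X$ and of $Q$ are at most $\eta\sigma^2Q_t\,dt$. Lemma 1 shows that $\eta=1$ always works. In particular, when $\rho>1$ the process $\bar W$ cannot literally equal $U$, which is why the definition involves two objects.

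For examples, take a space–time white noise $B$ and a lattice of mesh $1/M$, with $M$ a multiple of $N$. Drive $X$ on each lattice square $\square$ by the Brownian motion $M\,B([0,t]\times\square)$. Different squares have independent noises, so $\eta=N^2/M^2$ works.

- *White-noise scaling.* Set $L^{ij}_t=\sigma N^2\int_0^t\!\int_{I_i\times I_j}\sqrt{g(X_s)}\,B(ds,dx,dy)$. This gives the cell equation of [1], with $\rho=N^2$, for every $W_0$.
- *Graphon-valued scaling.* If $W_0$ is constant on lattice squares, the true cell averages $\bar W=U$ form a realization with $\rho=\eta=N^2/M^2$.

Put $\lambda=2\kappa+\sigma^2$. By Lemma 1, in every realization $m_t=\mathbb E\bar W_t$, $q_t=\mathbb EQ_t$ and $v_t=\mathrm{Var}\,\bar W_t$ are given by
$$
\begin{aligned}
m_t&=\mu+(m_0-\mu)e^{-\kappa t},\\
q_t&=(g(m_0)-\beta_0)e^{-\lambda t}+\frac{2\kappa g(\mu)}{\lambda}(1-e^{-\lambda t})+\frac{\kappa(1-2\mu)(m_0-\mu)}{\kappa+\sigma^2}(e^{-\kappa t}-e^{-\lambda t}),\\
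v_t&=\rho\,\big(g(m_t)-\beta_0e^{-2\kappa t}-q_t\big).
\end{aligned}\tag{3}
$$
For $\rho=N^2$ these are the mean and variance found in [1].

### 3.3 Closing the second-moment gap

The DiPhon process $\tilde W$ is the cellwise process with
$$\tilde\kappa=\kappa-\tfrac12\sigma^2(N^2-1),\qquad \tilde\mu_t=m_t+\frac{\kappa}{\tilde\kappa}(\mu-m_t),\qquad \tilde\sigma=\sigma N. \tag{4}$$
It requires $\tilde\kappa>0$ and $\tilde\mu_t\in[0,1]$. Theorem 1 of [1] states that $\mathbb E\tilde W_t=m_t$ and
$$\mathrm{Var}\,\tilde W_t-v_t=\beta_0N^2e^{-2\kappa t}(1-e^{-\sigma^2t}).$$

We leave the drift unchanged and put the whole correction into the noise. Let $T_*=\inf\{t>0:v_t\ge g(m_t)\}$, and let $\hat W$ be the cellwise process with schedule $(\kappa,\mu,\hat\sigma_t)$, where
$$\hat\sigma_t^2=\frac{\rho\sigma^2q_t}{g(m_t)-v_t},\qquad 0<t<T_* . \tag{5}$$

**Theorem 1 (Exact covariance alignment).** *One has $T_*>0$, and (5) extends continuously to $t=0$. For $s\le t<T_*$,*
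$$\mathbb E\hat W_t=\mathbb E\bar W_t,\qquad \mathrm{Cov}(\hat W_s,\hat W_t)=\mathrm{Cov}(\bar W_s,\bar W_t).$$
*Distinct cells are uncorrelated in both processes. No other schedule satisfies these identities, and if $T_*<\infty$ then no schedule satisfies them on $[0,T_*]$.*

*Moreover, $T_*=\infty$ in each of the following cases: $\rho\sigma^2\le\kappa$; $\rho\le1$; or $\rho=N^2$ and the requirements of (4) hold.*

Thus the variance gap can be removed whenever DiPhon is defined. The proof is in Appendix A.

### 3.4 Aligning the laws

The distance between the laws is governed by the effective noise of a cell,
$$\varepsilon=\Big(\frac{\rho\sigma^2}{\kappa\mu_*}\Big)^{1/2},\qquad\text{which equals }\frac{\sigma N}{\sqrt{\kappa\mu_*}}\text{ in the setting of [1].}$$
Let $G$ be the Gaussian process with the mean and covariance of $\bar W$. For a given gain, it does not depend on the realization.

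**Theorem 2 (Alignment in law).** *Let $\varepsilon\le1$ and $\eta\le\rho$. For every initial graphon, every realization and every window,*
$$H_{K,D}(\hat W,\bar W)\le C\varepsilon\sqrt{KD}. \tag{6}$$
*Without these two assumptions, one still has*
$$H_{K,D}(\bar W,G)\le C\sqrt{\eta/\rho}\;\varepsilon\sqrt{KD}. \tag{7}$$
*The constant $C$ depends only on an upper bound for $\sigma^2/\kappa$. If $\rho=N^2$ and $\varepsilon\le1$, then $\eta\le\rho$ is automatic and $C$ is absolute.*

The times may be arbitrarily small, large or close together, and $W_0$ may take the values $0$ and $1$, where the noise degenerates.

Bound (7) shows that the choice of regularization matters little. All realizations with $\rho=N^2$ agree up to an error smaller than (6) by a factor of order $N$. As $M\to\infty$, the lattice realizations in the white-noise scaling converge to $G$ on every window.

For the original schedule, the variance gap leaves a trace in the law. For each cell of the window and each $n\le K$, set
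$$b^{ij}_n=\frac{\beta^{ij}_0\,(t_n-t_{n-1})}{\int_{t_{n-1}}^{t_n}e^{2\kappa u}g(m^{ij}_u)\,du}\in[0,1),\qquad \Delta^2=2-2\prod_{ij,\,n}\Bigg(\frac{2\sqrt{1-b_n^{ij}}}{2-b_n^{ij}}\Bigg)^{1/2}.$$

**Theorem 3 (The law of DiPhon).** *Let $\rho=N^2$ and $\varepsilon\le1$. Let $Z$ be either $\tilde W$ or the cellwise process with constant schedule $(\kappa,\mu,\sigma N)$. For every initial graphon, realization and window,*
$$\big|H_{K,D}(Z,\bar W)-\Delta\big|\le C\varepsilon\sqrt{KD},$$
*with $C$ absolute. Moreover, $2-2e^{-\|b\|_2^2/16}\le\Delta^2\le2\|b\|_2^2$.*

The term $\Delta$ does not depend on $\sigma$. Consider two equal communities with different inner and outer edge probabilities, and take $N$ odd. Then $N-1$ cells straddle the community boundary. Observe the whole matrix at a fixed time, and let $N\to\infty$ with $\sigma N^2\to0$. The total variation distance to $\bar W$ tends to $1$ for DiPhon and to $0$ for $\hat W$.

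Theorems 2 and 3 are proved in Appendix C.

### 3.5 The rate is optimal

Call a cellwise process *mean-preserving* if its mean is $m_t$ at all times. All three schedules above have this property.

**Theorem 4 (Lower bound for all schedules).** *Let $\mu\ne1/2$. There are positive constants $c,h,N_0$, depending only on $\mu$, with the following property. Let $\rho=N^2$, $N\ge N_0$ and $\sigma^2N^2\le3\kappa$. Take any window with $K\ge2$ and all gaps $t_n-t_{n-1}\ge h/\kappa$. Then, for every initial graphon, every realization and every mean-preserving cellwise process $Z$,*
$$H_{K,D}(Z,\bar W)\ge c\,\min\big(1,\varepsilon\sqrt{KD}\big).$$
*If $W_0\equiv\mu$, this also holds for $K=1$.*

The range $\sigma^2N^2\le3\kappa$ contains the whole range $\tilde\kappa>0$ of [1]. Within it, Theorems 2 and 4 give a sharp threshold. Fix $\kappa$ and $\mu\ne1/2$, and let $N\to\infty$. Some mean-preserving schedule reproduces the whole matrix at $K\ge2$ such times, with vanishing total variation error, if and only if $\sigma N^2\sqrt K\to0$.

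The obstruction is a skewness that no schedule can remove. The proof is in Appendix D.

## 4 Starting from a graph and reversing time

Training starts from an observed graph, whose step graphon takes values in $\{0,1\}$ and has $\beta_0=0$. Our bounds cover this degenerate start.

**Corollary 1 (Observed graphs).** *Let $\rho=N^2$ and $\varepsilon\le1$. Let $A_0$ be a random graph on $N$ nodes with any law, and start both routes from its step graphon. Let $Z$ use schedule (4), schedule (5) or $(\kappa,\mu,\sigma N)$. Then the laws of*
$$(A_0,Z_{t_1},\dots,Z_{t_K})\qquad\text{and}\qquad(A_0,\bar W_{t_1},\dots,\bar W_{t_K})$$
*are within $C\varepsilon N\sqrt K$ in Hellinger distance and in total variation, with $C$ absolute.*

*Proof.* The first marginals agree, so $H^2$ is the average over $A_0$ of the conditional $H^2$. Apply Theorems 2 and 3 with $D=\binom N2$ and $\Delta=0$. ∎

Read from right to left, these are the laws of the exact $K$-step reverse samplers. The corollary also shows that any denoiser with a loss in $[0,1]$ has the same risk under both routes, up to $C\varepsilon N$.

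## 5 Discussion and limitations

The white-noise equation of [1] is formal. Our theorems concern its realizations in the sense of Definition 1, and they do not assert that it has a graphon-valued solution.

The lower bound assumes $\mu\ne1/2$ and separated times, and it covers cellwise Jacobi processes only. The rate is sharp in Hellinger distance. In total variation we obtain the same upper bound and the same threshold, but only the square of the lower bound.

Corollary 1 starts both routes from the observed graph, whereas Corollary 1 of [1] starts one of them from the latent graphon. We have not optimized constants, and we do not treat score estimation or numerical integration.

## 6 Conclusion

A time-dependent noise amplitude aligns the graph and graphon diffusions exactly at second order. It also aligns their joint laws at the rate $\sigma N\sqrt{KD}$, which is optimal among mean-preserving Jacobi schedules. The original schedule attains this rate when the initial graphon is constant on cells, and otherwise incurs the explicit error $\Delta$.

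## References

[1] S. Rozada, Y. Qin, M. Madeira, P. Frossard, A. Ribeiro. DiPhon: Diffusion on graphons for scalable graph generation. arXiv:2607.07232, 2026.

[2] J. Jo, S. Lee, S. J. Hwang. Score-based generative modeling of graphs via the system of stochastic differential equations. ICML, 2022.

[3] C. Vignac et al. DiGress: Discrete denoising diffusion for graph generation. ICLR, 2023.

[4] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[5] P. Avdeyev et al. Dirichlet diffusion score model for biological sequence generation. ICML, 2023.

[6] L. Ruiz, L. Chamon, A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. NeurIPS, 2020.

[7] S. Athreya, F. den Hollander, A. Röllin. Graphon-valued stochastic processes from population genetics. *Ann. Appl. Probab.* 31, 2021.

[8] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Relat. Fields* 71, 1986.

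[9] D. Sanz-Alonso, A. M. Stuart. Gaussian approximations of small noise diffusions in Kullback–Leibler divergence. arXiv:1605.05878.

[10] T. Roa, M. I. Fariello, G. Martínez, J. León. Small-time approximation of the transition density for diffusions with singularities. Application to the Wright–Fisher model. arXiv:2212.11442.

[11] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. arXiv:1806.09087, version of August 2018.

[12] M. Austern, L. Mackey. Bounding Hellinger distance with Stein's method. arXiv:2411.04322.

[13] E. Alòs. A decomposition formula for option prices in the Heston model and applications to option pricing approximation. *Finance Stoch.* 16, 403–422, 2012.

[14] Yu. M. Kabanov, R. Sh. Liptser, A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Relat. Fields* 71, 1986.

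[15] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX–RANDOM, 2009.

[16] T. Yamada, S. Watanabe. On the uniqueness of solutions of stochastic differential equations. *J. Math. Kyoto Univ.* 11, 1971.

## Appendix A. Proof of the covariance theorem

Write $\psi_\mu(x)=\mu(1-x)+(1-\mu)x$. This function is affine with slope in $[-1,1]$. On $[0,1]$ it satisfies
$$\psi_\mu(x)\ge\min(\mu,1-\mu),\qquad \psi_\mu(x)\ge\min(x,1-x)\ge g(x).$$
For a solution of (1), Itô's formula gives
$$dg(Z)=\big[k_t\psi_{\mu_t}(Z)-(2k_t+\varsigma_t^2)g(Z)\big]dt+\varsigma_t(1-2Z)\sqrt{g(Z)}\,dB. \tag{A.1}$$

### A.1 Moments of a realization

**Lemma 1.** *In every realization, $0\le Q\le g(U)$ and*
$$dU=\kappa(\mu-U)\,dt+dR,\qquad dQ=(\kappa\psi_\mu(U)-\lambda Q)\,dt+dR',$$
*where $R,R'$ are continuous martingales with brackets at most $\sigma^2Q\,dt$. The formulas (3) hold, and $\mathrm{Cov}(\bar W_s,\bar W_t)=e^{-\kappa(t-s)}v_s$ for $s\le t$.*

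*Further, $e^{\kappa t}g(m_t)$ is nondecreasing. With $q^\circ_t=g(m_t)-\beta_0e^{-2\kappa t}$ and $\theta=\kappa/(\kappa+\sigma^2)$, for all $t>0$,*
$$0<\theta q_t^\circ\le q_t\le q^\circ_t\le g(m_t),\qquad v_t\le\frac{\rho\sigma^2}{\kappa}\,g(m_t). \tag{A.2}$$

*Proof.* Concavity gives $Q\le g(U)$. Averaging (1) and (A.1) over the cell gives the two equations. The pointwise martingale parts are uniformly bounded on compact time intervals, so their averages $R,R'$ are continuous martingales. By Jensen's inequality,
$$\mathbb E[(R_t-R_s)^2\mid\mathcal F_s]\le\mathbb E\Big[\int_s^t\sigma^2Q_u\,du\;\Big|\;\mathcal F_s\Big].$$
Hence $\int\sigma^2Q\,du-[R]$ is a continuous submartingale of finite variation, and so it is nondecreasing. The same argument applies to $R'$, because $|1-2X|\le1$.

Taking expectations and using (2), we get
$$m'=\kappa(\mu-m),\qquad q'=\kappa\psi_\mu(m)-\lambda q,\qquad v'=-2\kappa v+\rho\sigma^2q, \tag{A.3}$$
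with $q_0=g(m_0)-\beta_0$ and $v_0=0$. In particular, $q_t>0$ for $t>0$. The covariance formula follows from the linear drift in (2).

Both $g(m)$ and $q^\circ$ solve $y'=\kappa\psi_\mu(m)-2\kappa y$. Therefore $\rho(q^\circ-q)$ solves the equation for $v$, which gives (3) and $q\le q^\circ$. Since $\psi_\mu\ge g$, we also get $g(m)'\ge-\kappa g(m)$, which is the stated monotonicity. Next,
$$(q-\theta q^\circ)'+\lambda(q-\theta q^\circ)=\theta\sigma^2(\psi_\mu(m)-q^\circ)\ge0,$$
so $q\ge\theta q^\circ$. Finally, insert $q_u\le e^{\kappa(t-u)}g(m_t)$ into $v_t=\rho\sigma^2\int_0^te^{-2\kappa(t-u)}q_u\,du$. ∎

### A.2 Proof of Theorem 1

Let $d=g(m)-v$. By (A.3),
$$d'=\kappa\psi_\mu(m)-2\kappa d-\rho\sigma^2q.$$
If $m_0\in(0,1)$, then $d_0>0$. Otherwise $d_0=q_0=0$ and $d_0'=q_0'>0$. In both cases $T_*>0$, and $q/d$ has a finite limit at $0$.

**Matching.** The mean of $\hat W$ is $m$. By (A.1) and (5), both $\mathbb Eg(\hat W_t)$ and $d_t$ solve
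$$y'=\kappa\psi_\mu(m)-(2\kappa+\hat\sigma_t^2)y,\qquad y_0=g(m_0).$$
They therefore coincide, and $\mathrm{Var}\,\hat W_t=g(m_t)-d_t=v_t$. The covariances agree because the drifts agree. Distinct cells are uncorrelated because their driving martingales are orthogonal.

**Uniqueness.** A matching schedule has covariance $e^{-\int_s^tk}\,v_s$, with $v_s>0$ for $s>0$. Hence $k_t=\kappa$. The mean then forces $\mu_t=\mu$, and the variance equation $v'=-2\kappa v+\varsigma_t^2d$ forces $\varsigma_t=\hat\sigma_t$.

**Range.** Let $Z$ have any mean-preserving schedule, and put $y=\mathbb Eg(Z)$. Either $y_0>0$, or $y_0=0$ and $y_0'=|m_0'|>0$. Also $y'\ge-(2k_t+\varsigma_t^2)y$. Hence $y_t>0$, that is, $\mathrm{Var}\,Z_t<g(m_t)$ for every $t>0$. This rules out a match at a finite $T_*$.

Applied to $\tilde W$, whose variance is at least $v_t$ by [1, Theorem 1], the same inequality gives $T_*=\infty$. If $\rho\le1$, then (3) gives $d\ge q>0$. If $\rho\sigma^2\le\kappa$, the last step in the proof of Lemma 1 gives $v_t\le(1-e^{-\kappa t})g(m_t)$. ∎

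## Appendix B. Gaussian approximation in Hellinger distance

We use the following elementary formulas, valid for $r,w>0$:
$$
\begin{gathered}
\mathrm{Aff}\big(\mathcal N(0,rw),\mathcal N(0,w)\big)^2=\frac{2\sqrt r}{1+r}=1-\frac{(1-\sqrt r)^2}{1+r},\\
H^2\big(\mathcal N(0,rw),\mathcal N(0,w)\big)\le2(1-r)^2,\qquad H^2\big(\mathcal N(y,w),\mathcal N(0,w)\big)\le\frac{y^2}{4w}.
\end{gathered}\tag{B.1}
$$

### B.1 A chain rule

Inequalities of the next type are known [14, 15]. We include a proof for completeness.

**Lemma 2.** *Let $\xi_1,\dots,\xi_K$ be random vectors adapted to $(\mathcal G_n)$, and let $\Gamma_1,\dots,\Gamma_K$ be deterministic laws. Put $h_n=H(\mathrm{Law}(\xi_n\mid\mathcal G_{n-1}),\Gamma_n)$. Then*
$$H^2\Big(\mathrm{Law}(\xi_1,\dots,\xi_K),\ \bigotimes_n\Gamma_n\Big)\le9\sum_n\mathbb Eh_n^2.$$

*Proof.* By convexity we may use the natural filtration. Take the absolutely continuous part of $\Gamma_n$ with respect to the conditional law of $\xi_n$, and let $y_n$ be the square root of its density at $\xi_n$. Then
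$$\mathbb E[1-y_n\mid\mathcal G_{n-1}]=h_n^2/2,\qquad \mathbb E[(1-y_n)^2\mid\mathcal G_{n-1}]\le h_n^2.$$
With $\Pi_n=y_1\cdots y_n$, the affinity of the two joint laws is at least $\mathbb E\Pi_K$.

Let $\varphi(x)=x$ on $[0,1]$ and $\varphi(x)=2-1/x$ for $x\ge1$. This function is concave and $C^1$. It satisfies $\varphi(x)\le\min(x,2)$, $0\le x\varphi'(x)\le1$ and $|x^2\varphi''(x)|\le2$. For $x,y\ge0$,
$$\varphi(xy)\ge\varphi(x)-x\varphi'(x)(1-y)-4(1-y)^2.$$
For $y\ge1/2$ this is Taylor's formula in $y$. For $y<1/2$ it follows from $\varphi(xy)\ge y\varphi(x)\ge\varphi(x)-2(1-y)$.

Taking $x=\Pi_{n-1}$ and $y=y_n$, and summing expectations, gives $\mathbb E\Pi_K\ge\mathbb E\varphi(\Pi_K)\ge1-\frac92\sum_n\mathbb Eh_n^2$. ∎

### B.2 One martingale increment

**Lemma 3.** *Let $Y^1,\dots,Y^D$ be continuous martingales on $[r,t]$ with $Y_r=0$ and $d[Y^i,Y^j]_s=\mathbf 1_{i=j}\,a^i_s\,ds$, where the $a^i$ are bounded. Put*
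$$w^i_s=\mathbb E\Big[\int_s^ta^i_u\,du\;\Big|\;\mathcal F_s\Big].$$
*Assume that each $w^i$ is continuous, has a bracket with bounded density, and is bounded below by a positive constant on $[r,t']$ for each $t'<t$. Assume also that $a_s^i\le J_sw^i_s$ for a deterministic function $J$. Set $S_s=\sum_i(w^i_s)^{-2}\,d[w^i]_s/ds$. Then*
$$\Big(\mathbb E\,H^2\big(\mathrm{Law}(Y_t\mid\mathcal F_r),\ \mathcal N(0,\mathrm{diag}\,w_r)\big)\Big)^{1/2}\le\int_r^t\Big(\sqrt{J_s\|S_s\|_{L^2}}+\|S_s\|_{L^2}\Big)ds .$$

*Proof.* Let $p_s(y)$ be the density of $\mathcal N(Y_s,\mathrm{diag}\,w_s)$, and write $\partial_i$ for its derivative in $Y^i$. Its derivative in $w^i$ is $\frac12\partial_i^2p$, and $w^i+\int a^i$ is a martingale. The terms containing $a^i$ therefore cancel in Itô's formula, as in [13]. The remaining drift is
$$\frac12\sum_{i,j}\partial_i\partial_j^2p\;d[Y^i,w^j]+\frac18\sum_{i,j}\partial_i^2\partial_j^2p\;d[w^i,w^j]=:p_s(y)\,\Xi_s(y)\,ds .$$

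**Size of the drift.** Let $\mathrm{He}_{\mathbf n}$ be the multivariate Hermite polynomials, evaluated at $\big((y_i-Y^i_s)/\sqrt{w^i_s}\big)_i$. They are orthogonal under $p_s$, with squared norms $\mathbf n!$. Writing $\mathbf e_i$ for the unit multi-indices, we have
$$\Xi_s=\frac12\sum_{i,j}\gamma_{ij}\mathrm{He}_{\mathbf e_i+2\mathbf e_j}+\frac18\sum_{i,j}\chi_{ij}\mathrm{He}_{2\mathbf e_i+2\mathbf e_j},$$
where
$$\gamma_{ij}=\frac{d[Y^i,w^j]/ds}{\sqrt{w^i}\,w^j},\qquad \chi_{ij}=\frac{d[w^i,w^j]/ds}{w^iw^j}.$$

The matrix of bracket densities of $(Y,w)$ is positive semidefinite, and its $Y$-block is diagonal. Bessel's inequality thus gives
$$\sum_{i:\,a^i>0}\frac{(d[Y^i,w^j]/ds)^2}{a^i}\le \frac{d[w^j]}{ds},$$
and the covariations with $a^i=0$ vanish. Hence $\sum_{i,j}\gamma_{ij}^2\le J_sS_s$. Also $\chi$ is positive semidefinite with trace $S_s$, so $\sum_{i,j}\chi_{ij}^2\le S_s^2$. By orthogonality,
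$$\int p_s\,\Xi_s^2\,dy\le\tfrac32J_sS_s+\tfrac38S_s^2. \tag{B.2}$$

**Integration in time.** Let $\bar p_s(y)=\mathbb E[p_s(y)\mid\mathcal F_r]$, computed with a regular conditional law of the paths of $(Y,w)$ and their brackets. On $[r,t']$ the derivatives of $p$ are bounded, so the stochastic integrals are true martingales. Thus $\bar p_s(y)$ is positive and absolutely continuous in $s$, with derivative $\mathbb E[p_s\Xi_s\mid\mathcal F_r]$. By Cauchy–Schwarz,
$$\big(\partial_s\sqrt{\bar p_s}\big)^2\le\tfrac14\,\mathbb E[p_s\Xi_s^2\mid\mathcal F_r].$$
Minkowski's inequality in $L^2(\mathbb P\otimes dy)$ and (B.2) now bound $(\mathbb EH^2(\bar p_{t'},\bar p_r))^{1/2}$ by the stated integral.

Here $\bar p_r$ is the density of $\mathcal N(0,\mathrm{diag}\,w_r)$. As $t'\uparrow t$, we have $w_{t'}\to0$ and $Y_{t'}\to Y_t$, so $\bar p_{t'}$ converges weakly to $\mathrm{Law}(Y_t\mid\mathcal F_r)$. Lower semicontinuity and Fatou's lemma finish the proof. ∎

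### B.3 Systems of Jacobi type

The next result applies to both routes. Fix $k,\zeta>0$, $\underline\mu\in(0,\frac12]$ and $\Lambda\ge2$. In each cell let $U,Q,V$ be continuous adapted processes with deterministic initial values, such that $V_0=0$, $U\in[0,1]$, $0\le Q\le g(U)$ and
$$dU=k(\mu_t-U)dt+dR,\qquad dQ=(k\psi_{\mu_t}(U)-\lambda_tQ)dt+dR',\qquad dV=-kV\,dt+dL.$$
We assume the following.

- $R,R',L$ are continuous martingales with $d[R],d[R']\le\zeta Q\,dt$ and $d[L]=\alpha_tQ\,dt$. The martingales $L$ of distinct cells have zero covariation.
- $\mu_t,\lambda_t,\alpha_t$ are continuous and deterministic, and may depend on the cell.
- $\mu_t\in[\underline\mu,1-\underline\mu]$ and $2k\le\lambda_t\le\Lambda k$.
- $\alpha_t>0$ for $t>0$, and $\alpha_s\le\Lambda\alpha_u$ for $s\le u$.

**Proposition 1.** *Let $V^{\mathrm G}$ be the centered Gaussian process with the covariance of $V$, and let $\vartheta=\zeta/(k\underline\mu)$. For every window,*
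$$H_{K,D}(V,V^{\mathrm G})\le C_\Lambda\sqrt{\vartheta KD}.$$

*Proof.* Rescale time so that $k=1$. Constants below depend only on $\Lambda$. Since $H\le\sqrt2$, we may assume $D\vartheta\le1/3$.

**Step 1: forecasts are affine.** Call the *weight* of an affine function of $(U_s,Q_s)$ the sum of the absolute values of its two linear coefficients. Let $\tau=u-s\ge0$. The forecast $x_u=\mathbb E[U_u\mid\mathcal F_s]$ has weight $e^{-\tau}$. The forecast $f_u=\mathbb E[Q_u\mid\mathcal F_s]$ solves $f'=\psi_{\mu_u}(x_u)-\lambda_uf$. It is therefore affine, with weight at most
$$e^{-2\tau}+\int_0^\tau e^{-2(\tau-z)}e^{-z}\,dz=e^{-\tau}.$$

Suppose a martingale equals an affine function of $(U_s,Q_s)$, with deterministic $C^1$ coefficients of weight at most $\Omega_s$, plus a continuous process of finite variation. By the Kunita–Watanabe inequality, its bracket is at most
$$\zeta\,\Omega_s^2\,Q_s\,ds. \tag{B.3}$$

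**Step 2: lower bounds on $Q$.** Put $\ell_u=e^{-\tau}Q_s+(1-e^{-\tau})\underline\mu$ and $\psi=\psi_{\mu_u}(x_u)$. Then $\psi\ge\underline\mu$ and $\psi\ge\min(x_u,1-x_u)\ge\ell_u$. Hence
$$(\Lambda f-\ell)'+\lambda_u(\Lambda f-\ell)=\Lambda\psi-\underline\mu-(\lambda_u-1)\ell\ge(\Lambda-\lambda_u)\psi\ge0,$$
which gives
$$\mathbb E[Q_u\mid\mathcal F_s]\ge\Lambda^{-1}e^{-\tau}\big(Q_s+\underline\mu(e^\tau-1)\big). \tag{B.4}$$

Next let $y_s=\mathbb E(Q_s+z)^{-2}$ for $z>0$. Itô's formula, the bound $3\zeta\le\underline\mu$ and Jensen's inequality give
$$y'\le2\Lambda y-(2\underline\mu-3\zeta)\,\mathbb E(Q+z)^{-3}\le2\Lambda y-\underline\mu\,y^{3/2}.$$
Thus $(y^{-1/2})'\ge\underline\mu/2-\Lambda y^{-1/2}$. Integrating and letting $z\downarrow0$,
$$\|1/Q_s\|_{L^2}\le \frac{C}{\underline\mu\,(s\wedge1)}. \tag{B.5}$$

**Step 3: each innovation is nearly Gaussian.** Let $r=t_{n-1}$ and $t=t_n$. The innovation $\xi_n=V_t-e^{-(t-r)}V_r$ is the terminal value of $Y_s=\int_r^se^{-(t-u)}dL_u$. In the notation of Lemma 3,
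$$a_s=\alpha_se^{-2(t-s)}Q_s,\qquad w_s=\int_s^t\alpha_ue^{-2(t-u)}\,\mathbb E[Q_u\mid\mathcal F_s]\,du.$$
Put $\delta=t-s$, $\omega(u)=\alpha_ue^{-2(t-u)-(u-s)}$ and $\Omega_s=\int_s^t\omega(u)\,du$. By Step 1, $w_s$ is affine with weight at most $\Omega_s$.

We have $\omega(u)\le\Lambda\omega(u')$ for $u\le u'$. So $\Omega_s\ge\delta\,\omega(s)/\Lambda$, and the second half of $[s,t]$ contributes at least $\Omega_s/(1+\Lambda)$ to $\Omega_s$. With (B.4), this yields
$$w_s\ge C^{-1}\Omega_s\big(Q_s+\underline\mu(e^{\delta/2}-1)\big). \tag{B.6}$$
Since $a_s=\omega(s)Q_s$, Lemma 3 applies with $J_s=C/\delta$. By (B.3) and (B.6),
$$\frac{d[w]_s/ds}{w_s^2}\le\frac{C\zeta}{Q_s+\underline\mu(e^{\delta/2}-1)}.$$
Summing over cells and using (B.5),
$$\|S_s\|_{L^2}\le\frac{CD\vartheta}{\max(s\wedge1,\ e^{\delta/2}-1)}\le\frac{CD\vartheta\,e^{-\delta/2}}{t\wedge1}.$$
The last inequality is immediate for $\delta\ge1$. For $\delta<1$ it follows from $\max(s,\delta)\ge t/2$.

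Now $\int_0^t\delta^{-1/2}e^{-\delta/4}d\delta\le C\sqrt{t\wedge1}$ and $\int_0^te^{-\delta/2}d\delta\le C(t\wedge1)$. Lemma 3 therefore gives
$$\mathbb EH^2\big(\mathrm{Law}(\xi_n\mid\mathcal F_r),\ \mathcal N(0,\mathrm{diag}\,w_r)\big)\le C\big(\sqrt{D\vartheta}+D\vartheta\big)^2\le CD\vartheta. \tag{B.7}$$

**Step 4: its variance is nearly deterministic.** For $u\le r$, the martingale $\mathbb E[w_r\mid\mathcal F_u]$ has weight at most $\Omega_re^{-(r-u)}$, and it is deterministic at $u=0$. By (B.4),
$$\mathbb EQ_u\le\Lambda e^{r-u}\,\mathbb EQ_r,\qquad \underline\mu(1-e^{-r})\le\Lambda\,\mathbb EQ_r.$$
Combining these with (B.3) and (B.6),
$$\mathrm{Var}\,w_r\le\zeta\Omega_r^2\int_0^re^{-2(r-u)}\,\mathbb EQ_u\,du\le\Lambda^2\vartheta\,(\Omega_r\mathbb EQ_r)^2\le C\vartheta\,(\mathbb Ew_r)^2.$$
By (B.1) and subadditivity, (B.7) remains true with $\Gamma_n=\mathcal N(0,\mathrm{diag}\,\mathbb Ew_r)$ as the Gaussian law.

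Lemma 2 now bounds the squared distance between $\mathrm{Law}(\xi_1,\dots,\xi_K)$ and $\bigotimes_n\Gamma_n$ by $C\vartheta KD$. These two laws are centered and have the same covariance. The innovations are an invertible linear image of the values of $V$ in the window, so the claim follows. ∎

## Appendix C. Proofs of the alignment theorems

Rescale time so that $\kappa=1$. This leaves $\varepsilon$ and $b$ unchanged, and $\rho\sigma^2=\varepsilon^2\mu_*\le\varepsilon^2/2$.

By (A.1), a mean-preserving cellwise process $Z$ with constant rate $k$ has the form required in Section B.3, with
$$U=Z,\quad Q=g(Z),\quad V=Z-m,\quad \alpha_t=\varsigma_t^2,\quad \lambda_t=2k+\varsigma_t^2,\quad \zeta=\sup\varsigma_t^2. \tag{C.1}$$

### C.1 Proof of Theorem 2

By Lemma 1, Proposition 1 applies to $V=\bar W-m$ with $\alpha_t=\rho\sigma^2$, $\zeta=\eta\sigma^2$, $\underline\mu=\mu_*$ and $\Lambda=2+\sigma^2$. This proves (7).

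Now let $\varepsilon\le1$. Then (A.2) gives $g(m)/2\le g(m)-v\le g(m)$, and so for $t>0$,
$$\theta\,\frac{q_t^\circ}{g(m_t)}\le\frac{\hat\sigma_t^2}{\rho\sigma^2}\le2\,\frac{q_t^\circ}{g(m_t)}.$$
The ratio $q^\circ_t/g(m_t)=1-\beta_0/(e^{2t}g(m_t))$ lies in $(0,1]$ and is nondecreasing. Hence $\hat\sigma_t^2\le2\rho\sigma^2\le1$, and $\hat\sigma_s^2\le(2/\theta)\hat\sigma_u^2$ for $s\le u$.

Proposition 1 thus applies to $\hat W$ through (C.1), with $\vartheta\le2\varepsilon^2$ and $\Lambda=\max(3,2/\theta)$. By Theorem 1, the Gaussian process with the mean and covariance of $\hat W$ is $G$. The triangle inequality, (7) and $\eta\le\rho$ give (6).

If $\rho=N^2$, then $\eta\le1\le\rho$ and $\sigma^2\le1/2$, so the constant is absolute. ∎

### C.2 Proof of Theorem 3

Let $k$ be the rate of $Z$, so $k=\tilde\kappa$ or $k=1$. Then
$$0\le1-k\le\varepsilon^2\mu_*/2\le\tfrac14,\qquad |\tilde\mu_t-\mu|\le 1/\tilde\kappa-1\le\tfrac23\mu_*.$$
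So (4) is a schedule, and Proposition 1 applies to $Z$ with $\underline\mu=\mu_*/3$, $\Lambda=3$ and $\vartheta\le4\varepsilon^2$.

Let $\mathsf G(k,f)$ be the Gaussian process $m+V$ with independent cells, where $V_0=0$ and $dV=-kV\,dt+\sqrt{\rho\sigma^2f_t}\,dB$. Put $\tilde q=\mathbb Eg(Z)$. By (7) and Proposition 1, $\bar W$ is within $C\varepsilon\sqrt{KD}$ of $\mathsf G(1,q)$, and $Z$ is within the same distance of $\mathsf G(k,\tilde q)$.

The innovations $V_{t_n}-e^{-(t_n-t_{n-1})}V_{t_{n-1}}$ of $\mathsf G(1,f)$ are independent, with variances
$$w_n(f)=\rho\sigma^2\int_{t_{n-1}}^{t_n}e^{-2(t_n-u)}f_u\,du.$$
We have $w_n(q^\circ)/w_n(g(m))=1-b_n$. By (B.1), the distance between $\mathsf G(1,q^\circ)$ and $\mathsf G(1,g(m))$ is therefore exactly $\Delta$. The two bounds on $\Delta$ also follow from (B.1), since $(1-\sqrt{1-b})^2/(2-b)\ge b^2/8$. It remains to make two replacements.

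**Replacing $q$ by $q^\circ$.** By (A.2), $|w_n(q)/w_n(q^\circ)-1|\le\sigma^2\le\varepsilon^2$. By (B.1), this replacement costs at most $C\varepsilon^2\sqrt{KD}$.

**Replacing $\mathsf G(k,\tilde q)$ by $\mathsf G(1,g(m))$.** Since $\tilde q\le g(m)$ and $e^ug(m_u)$ is nondecreasing,
$$\mathrm{Var}\,Z_t\le\frac{\rho\sigma^2g(m_t)}{2k-1}\le2\rho\sigma^2g(m_t).$$
Hence $(1-\varepsilon^2)g(m)\le\tilde q\le g(m)$.

Write $r=t_{n-1}$, $t=t_n$, $h=t-r$ and $w=w_n(g(m))$. Under $\mathsf G(k,\tilde q)$, the variable $V_t-e^{-h}V_r$ is conditionally Gaussian given the past. Its conditional mean and variance are
$$y=(e^{-kh}-e^{-h})V_r,\qquad \tilde w=\rho\sigma^2\int_0^he^{-2kx}\tilde q_{t-x}\,dx .$$

Clearly $\tilde w\ge(1-\varepsilon^2)w$. In the other direction, $\tilde w/w$ is at most the mean of $e^{2(1-k)x}$ under the density proportional to $e^{-2x}g(m_{t-x})\mathbf 1_{[0,h]}(x)$. This density is $e^{-x}$ times a nonincreasing function, so it is stochastically dominated by the standard exponential law. Thus $\tilde w/w\le1/(2k-1)\le1+\varepsilon^2$.

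For the mean, use $e^{-kh}-e^{-h}\le(1-k)he^{-kh}$ and $w\ge\rho\sigma^2g(m_r)e^{-h}(1-e^{-h})$. These give
$$\mathbb Ey^2\le2(1-k)^2\,\frac{h^2e^{-h/2}}{1-e^{-h}}\;w\le C\varepsilon^4w .$$
By (B.1) and Lemma 2, this replacement also costs at most $C\varepsilon^2\sqrt{KD}$. The triangle inequality completes the proof. ∎

## Appendix D. Proof of the lower bound

### D.1 Every schedule is skewed

**Lemma 4.** *Let $a\in(0,\frac14)$. Let $Z$ solve (1) on $[r,t]$ with any schedule and a deterministic starting point. Suppose its mean $x_u$ stays in $[a,\frac12-a]$. Then every Gaussian law $\Gamma$ with variance $w\in(0,1]$ satisfies*
$$H(\mathrm{Law}(Z_t),\Gamma)\ge c_a\sqrt w,$$
*where $c_a>0$ depends only on $a$.*

*Proof.* Let $E=Z-x$ and $\nu_p=\mathbb EE^p$. Then $dE=-kE\,du+\varsigma\sqrt{g(Z)}\,dB$, and
$$g(Z)=g(x)+(1-2x)E-E^2\le\tfrac12(1-E^2).$$

**Third moment.** Itô's formula gives
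$$\nu_2'=-(2k+\varsigma^2)\nu_2+\varsigma^2g(x),\qquad \nu_3'=-3(k+\varsigma^2)\nu_3+3\varsigma^2(1-2x)\nu_2 .$$
For $F=\nu_3-8a\nu_2^2$ we obtain
$$F'+3(k+\varsigma^2)F=8ak\nu_2^2+\varsigma^2\nu_2\big[3(1-2x)-16a\,g(x)-8a\nu_2\big].$$
The right side is nonnegative, because $1-2x\ge2a$ and $g(x),\nu_2\le\frac14$. Hence $\nu_3\ge8a\nu_2^2$.

**Even moments.** For $p=2,3$, the upper bound on $g(Z)$ and the inequality $g(x)\ge a/2$ give
$$\nu_{2p}'\le-p(2k+\varsigma^2)\nu_{2p}+\tfrac{p(2p-1)}2\,\varsigma^2\nu_{2p-2},\qquad (\nu_2^p)'\ge-p(2k+\varsigma^2)\nu_2^p+\tfrac{pa}2\,\varsigma^2\nu_2^{p-1}.$$
By comparison, $\nu_4\le3\nu_2^2/a$ and then $\nu_6\le15\nu_2^3/a^2$.

**Testing.** Write $H$ for the distance in question. If $\nu_2(t)=0$, then $H=\sqrt2$. Otherwise apply to both laws the affine map that standardizes $Z_t$. They become a law $P$ and $\Gamma'=\mathcal N(y,\tau^2)$, with $\tau^2=w/\nu_2$. By Cauchy–Schwarz, for every polynomial $T$,
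$$|\mathbb E_PT-\mathbb E_{\Gamma'}T|\le H\,\big(\|T\|_{L^2(P)}+\|T\|_{L^2(\Gamma')}\big).$$

Since $w\le1$, we may assume that $H$ is smaller than a constant depending on $a$. The choice $T(z)=z^2$ gives $|y^2+\tau^2-1|\le C_aH(1+y^2+\tau^2)$, and so $y^2+\tau^2\le2$. The choice $T(z)=z$ gives $|y|\le3H$. Finally, $T(z)=z^3$ gives
$$8a\sqrt{w/2}\le8a\sqrt{\nu_2}\le\mathbb E_Pz^3\le|y^3+3y\tau^2|+C_aH\le C_a'H. \qquad∎$$

### D.2 Proof of Theorem 4

Take $\kappa=1$ and $N_0\ge2$, so that $\sigma^2\le1$. By the symmetry $x\mapsto1-x$, assume $\mu<1/2$. Set
$$a=\tfrac14\min\big(\mu,\tfrac12-\mu\big),\qquad h=\log(1/a)\ge2.$$
Then $|m_u-\mu|\le a$ for $u\ge t_1$. Below, $c_1,c_2,\dots$ are positive and depend only on $\mu$.

**Comparison with $G$.** Fix a cell. At the times of the window, $Z$ and $G$ are Markov chains with the same starting point. Call their kernels $P_n$ and $\Gamma_n$.

For $z\in[0,1]$, the Gaussian law $\Gamma_n(z,\cdot)$ has mean within $a$ of $m_{t_n}$. Its variance is $w_n(q)$, as defined in Section C.2. By (A.3), $q'\ge\mu_*-3q$, so $q_u\ge\mu_*/4$ for $u\ge1$. Together with $q\le1/4$ and $\rho\sigma^2\le3$, this gives
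$$c_1\varepsilon^2\le w_n(q)\le1 .$$
Consequently $\Gamma_n(z,\cdot)$ gives mass at least $c_2$ to the interval $\mathcal I_n=[m_{t_n}-2a,\ m_{t_n}+2a]$.

Started at time $t_n$ from $z'\in\mathcal I_n$, the process $Z$ has mean
$$m_u+e^{-\int_{t_n}^uk}\,(z'-m_{t_n})\in[\mu-3a,\mu+3a]\subset[a,\tfrac12-a].$$
Let $\phi(z')=\mathrm{Aff}(P_{n+1}(z',\cdot),\Gamma_{n+1}(z',\cdot))$. Lemma 4 gives $\phi\le1-c_3\varepsilon^2$ on $\mathcal I_n$.

Let $\gamma_n$ be the density of $\Gamma_n$, and let $p_n$ be the density of the absolutely continuous part of $P_n$. By Cauchy–Schwarz, for every $z\in[0,1]$,
$$\int_0^1\sqrt{p_n(z,z')\gamma_n(z,z')}\;\phi(z')\,dz'\le\Big(\int_0^1\gamma_n(z,z')\phi(z')^2\,dz'\Big)^{1/2}\le e^{-c_4\varepsilon^2}.$$
The affinity of the two chains is the integral of $\prod_n\sqrt{p_n\gamma_n}$. Integrating backward two steps at a time bounds it by $e^{-c_4\varepsilon^2\lfloor K/2\rfloor}$. Cells are independent under both laws, and $\lfloor K/2\rfloor\ge K/3$. Therefore
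$$H_{K,D}(Z,G)^2\ge2-2e^{-c_5\varepsilon^2KD}. \tag{D.1}$$
If $W_0\equiv\mu$ and $K=1$, Lemma 4 applies directly to the first step and gives (D.1) as well.

**Comparison with $\bar W$.** Put $x=\varepsilon^2KD$ and $x_0=6/\mu_*$, so that $2\varepsilon^2\le x_0$. If $x\le x_0$, then (D.1) and (7) give
$$H_{K,D}(Z,\bar W)\ge c_6\sqrt x-\frac{C\sqrt x}{N}\ge\frac{c_6}{2}\sqrt x$$
once $N\ge N_0(\mu)$.

If $x>x_0$, remove cells and final times one at a time. Keep at least one cell, and keep at least two times if there were at least two. Each removal divides $x$ by at most $2$, and the smallest reachable value is at most $2\varepsilon^2$. We therefore reach a subwindow with $x\in(x_0/2,x_0]$. Passing to a subwindow does not increase $H$, so the previous bound gives a positive lower bound that depends only on $\mu$. ∎
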